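# The Expressivity of Local Attention: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers often mix global attention, which reads the whole prefix, with local attention, which reads the last $k$ tokens. Li and Cotterell (2026) state that, at fixed precision, the two mechanisms and their combination correspond exactly to three fragments of linear temporal logic. We give a short, self-contained proof of this correspondence for global attention and for windows of size $k\le 2$. For every $k\ge 3$, the stated correspondence is false: a single head can count within its window, and the logic cannot. We determine the correct classes in left-to-right floating-point arithmetic of sufficient precision, where every window of size $k\ge3$ is exactly as expressive as a window of size one. The central qualitative claim holds for all $k$: global and local attention are incomparable, and their combination is strictly stronger than either.

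## 1 Introduction

A causally masked transformer (Vaswani et al., 2017) moves information between positions only through attention. A *global* head reads all earlier positions. A *$k$-local* head reads only the last $k$ of them (Child et al., 2019; Beltagy et al., 2020). It is natural to ask what a model gains by having both.

Li and Cotterell (2026, Theorems 4.1–4.3) answer with temporal logic. Let $\mathbf P$ mean "at some earlier position", and let $\mathbf Y^{\le k}$ mean "at one of the last $k$ positions". They state that global, $k$-local and hybrid transformers recognize exactly the languages of $\mathrm{LTL}[\mathbf P]$, $\mathrm{LTL}[\mathbf Y^{\le k}]$ and $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}]$, respectively. The global case is due to Li and Cotterell (2025), who pass through a two-variable first-order logic. The local case is sketched as an adaptation of that argument. Nowak et al. (2026) obtain matching classes for windows of size one and a modified soft attention. Their proof uses wreath products and semigroup decomposition theorems, and its converse direction assumes that layers can be wired freely.

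We give a direct proof that relies on no outside result. A three-formula recursion translates global heads into logic (Lemma 2.1). One lemma turns lookup tables into transformer layers, layer normalization included (Lemma 4.2). One observation about infinite strings replaces the algebraic and position-matching arguments previously used to separate the fragments (Lemma 2.2).

The theorem cannot be proved for every $k$, because **it is false for $k\ge3$**. A 3-local head tells the window $\mathtt{aab}$ from $\mathtt{bba}$ by averaging, whereas $\mathbf Y^{\le3}$ sees only that both tokens occur. We show that nesting the operator does not help. We therefore prove the theorem for exactly the window sizes for which it is true, and replace it for the others. Writing $\mathbf Y=\mathbf Y^{\le1}$, the outcome is as follows.

| Window | Local-only | Hybrid |
|---|---|---|
| $k\le2$ | $\mathrm{LTL}[\mathbf Y^{\le k}]$ | $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}]$ |
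| $k\ge3$ | strictly more than $\mathrm{LTL}[\mathbf Y^{\le k}]$ | strictly more than $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}]$ |
| $k\ge3$, floating point of sufficient precision | $\mathrm{LTL}[\mathbf Y]$ | $\mathrm{LTL}[\mathbf P,\mathbf Y]$ |

Statements about global heads need an assumption on their sums. Li and Cotterell (2025) use a bounded attention span. We use a weaker condition (§3.4) and show that it cannot be dropped (§4.4).

## 2 Linear Temporal Logic

This section contains the two facts about temporal logic that we need: one for writing formulas, and one for showing that no formula exists.

### 2.1 Preliminaries

**Strings and Formulas.** Fix a finite alphabet $\Sigma$ containing distinct tokens $\mathtt a$ and $\mathtt b$. A string of length $N$ has positions $1,\dots,N+1$, the last of which carries no token of $\Sigma$. Formulas are built from $\top$ and the atoms $\pi_\sigma$, for $\sigma\in\Sigma$, by Boolean connectives and temporal operators. At position $n$:

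- $\pi_\sigma$ holds if the token at $n$ is $\sigma$;
- $\mathbf P\psi$ holds if $\psi$ holds at some $m$ with $1\le m<n$;
- $\mathbf Y^{\le k}\psi$ holds if $\psi$ holds at some $m$ with $\max(1,n-k)\le m<n$.

A formula **defines** the set of strings in which it holds at position $N+1$. We write $\mathrm{LTL}[\mathcal O]$ both for the fragment with operators $\mathcal O$ and for the class of languages it defines. Applying $\mathbf Y^{\le k}$ to $\top$ exactly $i$ times gives a formula that holds precisely when $n>i$. Hence $\mathrm{LTL}[\mathbf Y^{\le k}]$ expresses the predicates $[n>i]$ and $[n=i]$.

**Features.** A **feature** $x$ assigns to each string and position $n$ a value $x_n$ in a fixed finite set. It is **definable** in a fragment if each predicate $[x=c]$ is expressed by a formula of that fragment. Tuples and functions of definable features are definable, by Boolean combination.

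### 2.2 Defining Scans in $\mathrm{LTL}[\mathbf P]$

Let $x$ take values in $X$. A **scan** consists of a finite set of states $S$, an initial state, and a map $\delta\colon S\times X\to S$. At position $n$, it has read $x_1,\dots,x_{n-1}$. The next lemma is a variant of the known passage from partially ordered automata to $\mathrm{LTL}[\mathbf P]$ (Brzozowski and Fich, 1980; Li and Cotterell, 2025).

**Lemma 2.1.** *Let $x$ be definable in a fragment containing $\mathbf P$. For every scan, state $s$ and bound $B$, the fragment expresses "the scan has changed state at most $B$ times and is now in state $s$".*

*Proof.* Call a position $m$ *active* if reading $x_m$ changes the state. The *trace* at $n$ lists the values $x_m$ at the active positions $m<n$. If the trace is $t$, the current state is the state $s_t$ reached by reading $t$ alone. The current position is then active exactly when its value lies in $C_t=\{c:\delta(s_t,c)\ne s_t\}$. For $t\in X^*$ and $c\in X$, put

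$$
\beta_\varepsilon=\top,\qquad
\eta_t=\beta_t\wedge\neg\mathbf P\big(\beta_t\wedge[x\in C_t]\big),\qquad
\beta_{tc}=\mathbf P\big(\eta_t\wedge[x=c]\wedge[x\in C_t]\big).
$$

By induction on $|t|$, the formula $\beta_t$ says that the trace begins with $t$, and $\eta_t$ says that it equals $t$. Indeed, the trace begins with $tc$ exactly when some earlier position had trace $t$, had value $c$ and was active. This justifies $\beta_{tc}$, and shows that $\eta_t$ fails when the trace properly extends $t$. If the trace equals $t$, then every earlier position satisfying $\beta_t$ has trace $t$ and is inactive, so $\eta_t$ holds.

The required formula is the disjunction of the $\eta_t$ with $|t|\le B$ and $s_t=s$. ∎

### 2.3 Separating the Fragments

A language **settles** on an infinite string if it contains either all sufficiently long prefixes of that string or none of them.

**Lemma 2.2.** *Every language in $\mathrm{LTL}[\mathbf P]$ settles on every infinite string $\mathbf u$. Every language in $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}]$ settles on $\mathbf u$ if all length-$k$ factors of $\mathbf u$ contain the same set of tokens.*

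*Proof.* Evaluate formulas along $\mathbf u$. We claim that each formula beginning with a temporal operator is eventually constant. A formula $\mathbf P\psi$ changes value at most once. In $\mathbf Y^{\le k}\psi$, the formula $\psi$ is a Boolean combination of atoms and smaller temporal formulas. By induction, its value eventually depends only on the current token. All windows contain the same tokens, so $\mathbf Y^{\le k}\psi$ is eventually constant.

At position $N+1$ of the prefix of length $N$, all atoms are false. Temporal formulas have the same values there as in $\mathbf u$, since they inspect only earlier positions. Thus membership is eventually constant. ∎

The witnesses in the following corollary are those of Li and Cotterell (2026).

**Corollary 2.3.**

1. *The language defined by $\mathbf Y^{\le k}\pi_{\mathtt a}$ is not in $\mathrm{LTL}[\mathbf P]$.*
2. *For $k\ge2$, the language $\Sigma^*\mathtt a$ is in $\mathrm{LTL}[\mathbf Y]$ but not in $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}]$.*
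3. *The language $\mathtt a\Sigma^*$ is in $\mathrm{LTL}[\mathbf P]$ but not in $\mathrm{LTL}[\mathbf Y]$.*

*Proof.* The first language does not settle on $(\mathtt{ab}^k)^\omega$. The second is defined by $\mathbf Y\pi_{\mathtt a}$ and does not settle on $(\mathtt{ab})^\omega$. The third is defined by $\mathbf P(\pi_{\mathtt a}\wedge\neg\mathbf P\top)$, while a formula with at most $r$ nested $\mathbf Y$'s cannot tell $\mathtt{ab}^r$ from $\mathtt{bb}^r$. ∎

## 3 The Transformer

We use the architecture of Li and Cotterell (2026), which has no positional encodings, and make its arithmetic explicit.

### 3.1 Preliminaries

A **format** $\mathbb F$ is a finite set of reals that contains $0$ and $1$ and is closed under negation, optionally extended by $\pm\infty$. Let $M$ be its largest finite element. The map $\operatorname{rnd}$ sends a real to a nearest finite element, with a fixed rule for ties. If $\pm\infty$ are present, magnitudes beyond some threshold greater than $M$ overflow to them. In either case $\operatorname{rnd}$ is monotone.

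Each operation is performed exactly and then rounded. We write $\oplus,\ominus,\otimes,\oslash$ for the rounded operations. Undefined expressions, such as $0/0$, evaluate to $0$. Sums start from $0$ and run from left to right.

### 3.2 Attention

At position $n$, a **global** head sees the positions $1\le m<n$, and a **$k$-local** head sees the positions $\max(1,n-k)\le m<n$. A head has matrices $\Theta^Q,\Theta^K,\Theta^V$. The **score** of two vectors $q,c\in\mathbb F^D$ is $(\Theta^Qq)\cdot(\Theta^Kc)/\sqrt{D_K}$, computed in $\mathbb F$, where $D_K$ is the key dimension. Let $e(q,c)\ge0$ be its rounded exponential.

Given columns $h_1,\dots,h_{N+1}$, the head computes a **normalizer** and an **output**:

$$
z_n=\bigoplus_{m\text{ visible}}e(h_n,h_m),\qquad
o_n=\bigoplus_{m\text{ visible}}\big(e(h_n,h_m)\oslash z_n\big)\otimes\Theta^Vh_m. \tag{1}
$$

### 3.3 Transformer Architecture

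The input is followed by a token $\mathrm{EOS}$ at position $N+1$, and each token is embedded in $\mathbb F^D$. Each layer then applies

$$
G=\mathrm{LN}\big(H\oplus\mathbf A(H)\big),\qquad H'=\mathrm{LN}\big(G\oplus\mathbf F(G)\big).
$$

Here $\mathbf A$ is a sum of linear projections of head outputs, and $\mathbf F\colon\mathbb F^D\to\mathbb F^D$ is a function applied to each column. A function $\mathbb F^D\to\{0,1\}$ of the final column at position $N+1$ decides acceptance. As in Definition 3.3 of Li and Cotterell (2026), these functions are unrestricted.

Layer normalization maps a column $h$ to $(h\ominus\mu)\oslash\sigma$. We take $\mu=\operatorname{rnd}(\operatorname{mean}h)$ and $\sigma=\operatorname{rnd}\sqrt{\operatorname{var}h+\epsilon_0}$, for a fixed $0\le\epsilon_0<1$.

### 3.4 Fixed Precision

**Adequate Formats.** Let $\alpha_j=1\oslash(1\oplus\cdots\oplus1)$, with $j$ summands. This is the weight that uniform attention gives to each of $j$ positions. It satisfies $\alpha_1=1$ and is non-increasing in $j$. A format is **adequate for $k$** if $\exp(-M)$ rounds to $0$ and $\alpha_k\oplus\alpha_k>\alpha_k$.

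For example, let $\mathbb F_p$, for $p\ge2$, be the floating-point format consisting of the numbers $m2^e$ with integers $|m|<2^p$ and $|e|\le4p$, with ties rounded to even. A sum of ones stops growing at $2^p$, so $\alpha_j\ge2^{-p}$ for all $j$. This format is adequate for every $k$.

**Stable Transformers.** A transformer is **stable** if there is a bound $B$ such that, in each global head, on every input and at every position, the running sum for $o_n$ in (1) changes value at most $B$ times. Each of the following conditions suffices.

- *Only boundedly many attention weights are nonzero at each position.* This is the bounded attention span on which the original proof rests (Li and Cotterell, 2025, Proposition B.6). It holds for every transformer in fixed-point arithmetic with overflow to $\infty$, where each nonzero term increases the normalizer until it overflows.
- *The values $\Theta^Vh_m$ of global heads are non-negative.* Each coordinate of the running sum is then non-decreasing in a finite set.

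Transformers with only local heads are trivially stable.

## 4 Characterizing Transformers

Fix a format. Let $\mathcal G$, $\mathcal L_k$ and $\mathcal H_k$ be the classes of languages recognized by stable transformers whose heads are, respectively, all global, all $k$-local, and a mixture of the two.

**Theorem 4.1.** *Let $k\ge1$, and let the format be adequate for $k$. Then $\mathcal G=\mathrm{LTL}[\mathbf P]$, and*

$$
\mathrm{LTL}[\mathbf Y^{\le k}]\subseteq\mathcal L_k\subseteq\mathrm{LTL}[\mathbf Y],\qquad
\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}]\subseteq\mathcal H_k\subseteq\mathrm{LTL}[\mathbf P,\mathbf Y].
$$

*If $k\le2$, then $\mathcal L_k=\mathrm{LTL}[\mathbf Y^{\le k}]$ and $\mathcal H_k=\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}]$.*

The two directions are proved in §4.1 and §4.2.

### 4.1 From Transformers to Logic

*Proof of the upper bounds.* We show by induction that the columns of each layer form a definable feature. This holds for the embedding, since $\mathrm{EOS}$ is the position at which no atom holds. Everything other than attention acts on single columns. It therefore suffices to show that a head whose input $x$ is definable has a definable output.

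**Local heads.** The formulas $\mathbf Y^i[x=c]$, for $1\le i\le k$, determine the list of visible columns. That list and $x_n$ determine $o_n$. So $\mathbf Y$ suffices for every $k$.

For $k=2$, the operator $\mathbf Y^{\le2}$ suffices. The formulas $\mathbf Y^{\le2}[x=c]$ give the set of visible columns, and $[n>2]$ tells whether two positions are visible. Together they give the visible columns up to order. The order is irrelevant, because both sums in (1) have at most two terms and $\oplus$ is commutative.

**Global heads.** For each vector $q$ and each $z\in\mathbb F$, consider two scans that start from $0$:

$$
\delta_q(s,c)=s\oplus e(q,c),\qquad
\delta_{q,z}(s,c)=s\oplus\big((e(q,c)\oslash z)\otimes\Theta^Vc\big).
$$

The first is non-decreasing, so it changes state at most $|\mathbb F|$ times. If $q=x_n$, it ends at $z_n$. If also $z=z_n$, the second ends at $o_n$, after at most $B$ changes by stability. Hence $o_n=s$ exactly when, for some $q$ and $z$, the following all hold:

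- $x_n=q$;
- $\delta_q$ is in state $z$ after at most $|\mathbb F|$ changes;
- $\delta_{q,z}$ is in state $s$ after at most $B$ changes.

By Lemma 2.1, this is a finite disjunction of formulas built from $x$ using $\mathbf P$. ∎

### 4.2 From Logic to Transformers

A **program** is a sequence of features $x^0,\dots,x^L$ in which $x^0$ is the token and $x^\ell=(x^{\ell-1},o^\ell)$. Here $o^\ell$ is the output of a head that assigns to each visible position $m$ a score $\kappa(x^{\ell-1}_m)$ and a value $v(x^{\ell-1}_m)$. At each step we may choose the mask and the tables $\kappa$ and $v$ freely. Table entries and outputs must be finite.

**Lemma 4.2.** *For every program, any Boolean function of $x^L_{N+1}$ is computed by a transformer whose heads have the program's masks, scores and values.*

*Proof.* First ignore layer normalization. Reserve one block of coordinates for the one-hot encoding of each $x^\ell$, and one for each $o^\ell$. The embedding fills the block of $x^0$ and leaves the others zero.

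Any table on $x^{\ell-1}$ is a linear map of its block. This map is evaluated exactly, since each sum has at most one nonzero term. Take $D_K=1$, query table $1$, key table $\kappa$ and value table $v$. The head outputs $o^\ell$, and its projection copies $o^\ell$ into the reserved block. The function $\mathbf F$ then writes the one-hot encoding of $x^\ell$. Every residual addition has a zero operand, so it is exact. The classifier reads $x^L$.

Now append $r$ constant coordinates. Set $\lfloor(1-\epsilon_0)r/2\rfloor$ of them to $1$, equally many to $-1$, and the rest to $0$. The original coordinates have finitely many possible contents, all finite. Uniformly over these contents, $\operatorname{mean}h\to0$ and $\operatorname{var}h+\epsilon_0\to1$ as $r\to\infty$. For large $r$, rounding gives $\mu=0$ and $\sigma=1$, so layer normalization is the identity on every column that occurs. ∎

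Lookup-table constructions are standard (e.g., Yang et al., 2024), and constant coordinates have been used before to control layer normalization (Akyürek et al., 2023; Ni et al., 2026).

*Proof of the lower bounds.* We extend a program until every subformula of the given formula is a function of the current feature. Atoms and Boolean connectives need no new step.

Suppose that $\psi$ is already such a function. Add a head that gives score $0$ and value $1$ to positions satisfying $\psi$, and score $-M$ and value $0$ to the others. If $j\ge1$ visible positions satisfy $\psi$, the output is the rounded sum of $j$ copies of $\alpha_j$. If none does, it is $0$. The output is finite: it is at most the normalizer, and it is $0$ if the normalizer overflows.

Let $\mathrm{Test}(\psi)$ say that the output is positive. It holds exactly when $1\le j\le J$, where $J=\sup\{i:\alpha_i>0\}$ may be infinite. Adequacy gives $J\ge k$. With the $k$-local mask, therefore,

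$$\mathbf Y^{\le k}\psi\equiv\mathrm{Test}(\psi).$$

With the global mask we use the two-step test of Li and Cotterell (2025, §3.3):

$$\mathbf P\psi\equiv\mathrm{Test}(\psi)\vee\mathrm{Test}\big(\psi\wedge\mathrm{Test}(\psi)\big).$$

If $j=0$, both disjuncts fail. If $1\le j\le J$, the first holds. If $j>J$, then exactly $J$ earlier positions satisfy $\psi\wedge\mathrm{Test}(\psi)$, namely occurrences $2,\dots,J+1$ of $\psi$, so the second holds.

Lemma 4.2 now gives a transformer, which is stable because all its values are non-negative. If a hybrid model lacks one kind of head, add a head of that kind with zero values. ∎

This completes the proof of Theorem 4.1.

### 4.3 Windows of Size Three or More

The equalities for $k\le2$ in Theorem 4.1 extend to no larger window.

**Theorem 4.3.** *Let $k\ge3$, and let the format be adequate for $k$. A transformer with one layer and one $k$-local head recognizes a language outside $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}]$. Consequently, $\mathcal L_k\ne\mathrm{LTL}[\mathbf Y^{\le k}]$ and $\mathcal H_k\ne\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}]$.*

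*Proof.* By Lemma 4.2, we may use a head with all scores $0$, value $1$ on $\mathtt a$ and value $0$ elsewhere. Accept if its output exceeds $\alpha_k$. A string ending in $\mathtt b^{k-1}\mathtt a$ gives output $\alpha_k$ and is rejected. A string ending in $\mathtt a^{k-1}\mathtt b$ gives output at least $\alpha_k\oplus\alpha_k$ and is accepted.

Both endings occur infinitely often among the prefixes of $(\mathtt a^{k-1}\mathtt b^{k-1})^\omega$, so the language does not settle on this string. Every length-$k$ factor of the string contains both tokens, so Lemma 2.2 applies. ∎

This locates the error in the sketch of Li and Cotterell (2026, Theorem 4.2), which asserts that nesting $\mathbf Y^{\le k}$ can count within a window.

The counterexample does not depend on our conventions for summation or normalization. For $k=3$, embed $\mathtt a$, $\mathtt b$ and $\mathrm{EOS}$ as $(1,-1)$, $(-1,1)$ and $(0,0)$. In any standard format, uniform attention returns approximately $\frac13(1,-1)$ after $\mathtt{aab}$ and $-\frac13(1,-1)$ after $\mathtt{bba}$, and layer normalization preserves the signs.

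In floating-point arithmetic, the correct classes are the upper bounds of Theorem 4.1.

**Theorem 4.4.** *For every $k\ge3$ and all sufficiently large $p$, depending only on $k$, the format $\mathbb F_p$ gives $\mathcal L_k=\mathrm{LTL}[\mathbf Y]$ and $\mathcal H_k=\mathrm{LTL}[\mathbf P,\mathbf Y]$.*

*Proof.* See Appendix A. ∎

### 4.4 Outlook

The complementarity of the two mechanisms needs only the inclusions of Theorem 4.1, so it holds for every window size.

**Corollary 4.5.** *For every $k\ge1$ and every format adequate for $k$, the classes $\mathcal G$ and $\mathcal L_k$ are incomparable, and $\mathcal H_k$ strictly contains both.*

*Proof.* By Theorem 4.1 and Corollary 2.3, the language $\mathtt a\Sigma^*$ lies in $\mathcal G\setminus\mathcal L_k$, and the language of $\mathbf Y^{\le k}\pi_{\mathtt a}$ lies in $\mathcal L_k\setminus\mathcal G$. Adding heads with zero values shows that $\mathcal H_k$ contains both classes. ∎

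**Window Size.** No window is more expressive than a window of size one. A window of size two is strictly weaker, with or without global heads, by Corollary 2.3. However, the claim that every window $k>1$ is strictly weaker (Li and Cotterell, 2026, §4.1) fails by Theorem 4.4. The corresponding claim about the logics is true, again by Corollary 2.3.

**The Need for Stability.** Over $\mathbb F_p$, take a global head with all scores $0$, value $1$ on $\mathtt a$ and value $-1$ on $\mathtt b$. On the length-$N$ prefix of $(\mathtt{ab})^\omega$, it outputs $\alpha_N>0$ for odd $N$ and $0$ for even $N$. By Lemma 2.2, the language of strings with positive output is not in $\mathrm{LTL}[\mathbf P]$. That ordinary floating-point attention exceeds this class was shown by Nowak et al. (2026).

## 5 Conclusion

Once the arithmetic is explicit, three elementary lemmas suffice to characterize global, local and hybrid attention and to separate them. The operator $\mathbf Y^{\le k}$ describes a $k$-local head exactly when $k\le2$. Larger windows can count, and in floating-point arithmetic they can also recover the order of their contents. For every window size, combining local and global attention strictly increases expressivity.

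## Limitations

For $k\ge3$, we determine the exact classes only for left-to-right floating-point summation of sufficient precision. For other adequate formats we prove the inclusions of Theorem 4.1 and the strictness in Theorem 4.3. Lemma 4.2 assumes that the mean and standard deviation in layer normalization are each rounded once. The upper bounds hold for any column-wise normalization. Our constructions can be very wide, and they say nothing about what training will find.

## Ethical Considerations

This work is purely mathematical and uses no data.

## A Proof of Theorem 4.4

Park et al. (2026) use the non-associativity of floating-point addition to recover the order of distinct tokens. We use the same phenomenon to find the last entry of a window of repeated bits.

*Proof.* By Theorem 4.1 and the induction in §4.2, it suffices to compute $\mathbf Y\psi$ with $k$-local heads when $\psi$ is a function of the current feature.

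**Reduction.** At position $1$, the formula $\mathbf Y\psi$ is false. At a position $i$ with $2\le i\le k$, it is equivalent to $\mathbf Y^{\le k}(\psi\wedge[n=i-1])$. These formulas and the predicates $[n=i]$ are computable by §4.2. We may therefore assume that $n>k$, so that the window is full.

Put $g=2^{-p}$. All asymptotic notation refers to $p\to\infty$ with $k$ fixed. The heads below have all scores $0$, so each weight is $\alpha_k=(1+O(g))/k$.

Let $j$ be the number of visible positions satisfying $\psi$. A head whose value is the indicator of $\psi$ outputs $j/k+O(g)$, which determines $j$. Since $k\ge3$, one of $\psi$ and $\neg\psi$ holds at two or more visible positions, and $\mathbf Y\psi\equiv\neg\mathbf Y\neg\psi$ here. It thus suffices to build, for each $j\in\{2,\dots,k\}$, a head that decides $\mathbf Y\psi$ when the count is $j$. We add these heads for all $j$, for both $\psi$ and $\neg\psi$, and consult the appropriate one.

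**Construction.** Let $\theta=2/(2j-1)$. The head has two value coordinates, labeled $+$ and $-$. At a $\psi$-position, both equal $\operatorname{rnd}(k\theta)$. At other positions, they equal $\operatorname{rnd}\big(kg(1\pm\sqrt g)\big)$. After weighting, a $\psi$-position contributes the same term $A=\theta+O(g)$ to both sums. Every other position contributes

$$E_\pm=g\big(1\pm\sqrt g+O(g)\big).$$

Thus $E_\pm=g+o(g)$, and $0<E_-<g<E_+<2g$ for large $p$.

**Rounding.** After exactly $i$ of the $\psi$-positions have been read, for $1\le i\le j$, both sums equal $i\theta+O(g)$. The number $i\theta=2i/(2j-1)$ is not a power of two, because the odd number $2j-1$ exceeds $i$. Hence the elements of $\mathbb F_p$ near $i\theta$ are the multiples of a single step size.

- If $i<j$, then $1/k<i\theta<1$. The step divides $g$ and exceeds $g/k$. So for $y\in\mathbb F_p$ with $y=i\theta+O(g)$ and an integer $0\le r\le k$, the number $y+rg+o(g)$ rounds to $y+rg$.
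- If $i=j$, then $1<i\theta<2$, and the step is $2g$.

Suppose that $r$ visible positions precede the first $\psi$-position. They contribute $rg+o(g)$ to each sum. Since $j>1$, the first case shows that both sums equal $A+rg$ after the first $\psi$-position. They remain equal up to and including the last $\psi$-position: a $\psi$-position applies the same operation to both, and any other position adds exactly $g$ to both.

After the last $\psi$-position, the step is $2g$. Each remaining term $E_-$ is then rounded away, while each remaining term $E_+$ raises its sum by $2g$. The two outputs are therefore equal exactly when the window ends with a $\psi$-position, that is, exactly when $\mathbf Y\psi$ holds. ∎
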